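# Gross substitution, edge directions, and equilibria in time strongly polynomial in the number of walls

Claude

*Autonomous unpublished manuscript*

**Abstract**

The demand of a consumer with a polyhedral concave utility function changes across finitely many hyperplanes of the price space, which we call walls. We consider economies with divisible goods in which utilities are polyhedral concave GS-functions with bounded domains, given by demand oracles. We show that an exact competitive equilibrium can be found in time strongly polynomial in the numbers of goods, consumers and walls. Rates of substitution are arbitrary, and the positions of the walls need not be known. More generally, the algorithm minimizes any finite polyhedral convex function each of whose walls involves at most two variables. The proof rests on a property of all pointed polyhedra: from any point, a single step in some edge direction secures a fraction $2^{-O(N^7)}$ of the attainable gain of a linear function, where $N$ is the number of edge directions.

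## 1. Introduction

The gross-substitutes (GS) property goes back to Kelso and Crawford [12]. Danilov, Koshevoy and Lang [7] studied it for goods consumed in many units. They showed that the affinity areas of a polyhedral concave GS-function are quasi-polymatroids. Along each edge either one good varies alone, or one good is traded for another at some rate. When all rates equal one, we have a PM-function, and the algorithms of discrete convex analysis apply (see [2,14]).

Does the geometry of quasi-polymatroids by itself make equilibrium a combinatorial problem? That is, can an equilibrium be found in a number of steps that does not depend on rates, utilities or quantities?

Cutting-plane methods find equilibria from demand queries [15], but their running time grows with the size of the data. Methods that remove part of this dependence [6,11] retain a dependence on the normal vectors, and these carry the rates. A weakly polynomial algorithm for generalized independent flows is given in [9]. The closest earlier result is due to Dadush, Koh, Natura, Olver and Végh [4,5], who solve minimum cost generalized flow problems in strongly polynomial time. A strongly polynomial algorithm for explicitly given linear programs has recently been announced [19]. These last results require a linear program of polynomial size, which a GS-function need not provide (Example 1).

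We answer the question positively, with size measured by the number of walls. Theorem 2 minimizes a finite polyhedral convex function of $n$ variables with $N$ walls, each involving at most two variables. It uses $\mathrm{poly}(n,N)$ oracle calls and arithmetic operations, on numbers of polynomial size. In Section 7 we apply it to GS economies, to product-mix auctions with negative bids and arbitrary trade-offs, and to intersections of quasi-polymatroids. The polynomial has large degree. Moreover, $N$ can be exponential in $n$, for instance for valuated matroids, so our result does not supersede [14].

The main geometric step is Theorem 1, which holds for all pointed polyhedra. It implies that a polyhedral convex function with minimum zero is, up to a factor depending only on $N$, the maximum of $2N$ affine functions and zero. A predecessor of this fact is the approximation of submodular functions by directed cut functions [8]. We combine it with the bottleneck argument of [4] to show that level sets change their behaviour only polynomially often (Sections 4 and 5). Between two changes, one long step replaces an unbounded number of ellipsoid steps (Section 6). This plan is borrowed from interior point methods [1,18]. Here, however, the constraints that govern the level sets are unknown to the algorithm.

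## 2. Walls of polyhedral functions

Let $g:\mathbb R^n\to\mathbb R$ be a maximum of finitely many affine functions. A *piece* of $g$ is an affine function that equals $g$ on a non-empty open set. A *cut* at $p$ is an affine function $A\le g$ with $A(p)=g(p)$. Every cut at $p$ is a convex combination of the pieces that equal $g$ at $p$.

**Definition 1.** A *wall* of $g$ is a hyperplane spanned by a set on which two distinct pieces both equal $g$. It is *binary* if its normal vector has at most two non-zero coordinates.

Each hyperplane is counted once. The walls of a sum are the walls of its summands. We write walls as $\ell_e=0$, with $\ell_e$ affine.

Let $q$ lie on no wall, let $A_0$ be the piece at $q$, and let $A$ be a cut at $p$. Then
$$A-A_0=\sum_e J_e\ell_e,\qquad J_e\ge0, \tag{1}$$
where the sum is over the walls meeting $[q,p]$, oriented so that $\ell_e(q)<0$. For a piece $A$, move $p$ slightly to a generic point where $g=A$ and follow the segment. For other cuts, take convex combinations.

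Let $F$ be a polyhedral concave utility function with non-empty bounded domain. Its affinity areas, that is, its demand sets, are the cells of its *parquet*. Its indirect utility is
$$V(p)=\max_x\,(F(x)-p\cdot x).$$
The walls of $V$, which we also call walls of $F$, are the hyperplanes $p\cdot(x-x')=F(x)-F(x')$, where $[x,x']$ is an edge of the parquet.

**Definition 2.** $F$ is a *GS-function* if, whenever $x$ is demanded and the price of one good $i$ rises, some $y$ with $y_j\ge x_j$ for all $j\ne i$ is demanded at the new prices.

By [7, Theorem 1], this holds if and only if no edge vector of the parquet has two non-zero coordinates of the same sign. In particular, all walls of a GS-function are binary.

**Example 1.** The indicator function of a polymatroid has at most $n(n+1)/2$ walls. Yet some matroid polytopes are not projections of polyhedra with polynomially many facets [16].

**Example 2.** The dual objective of a capacitated minimum cost generalized flow problem is a linear function plus a sum of terms $u(\gamma p_j-p_i-c)^+$. It has at most one wall per arc.

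**Example 3.** In the product-mix language of [3], the indirect utility is $\sum_b m_bV_b$. Each bid $V_b$ is the maximum of some of the functions $0$ and $t_{bi}(r_{bi}-p_i)$, $1\le i\le n$, with $t_{bi}>0$. The weights $m_b$ may be negative, provided that the sum is convex. Each bid contributes at most $n(n+1)/2$ walls, all binary.

## 3. Steps along edge directions

In this section the edge directions are arbitrary. Unbounded edges count as edges.

**Theorem 1.** *There is a number $C=C(N)=2^{O(N^7)}$ with the following property. Let $P$ be a pointed polyhedron each of whose edges is parallel to one of the non-zero vectors $a_1,\dots,a_N$. Let $x\in P$, and let $h$ be a linear function bounded above on $P$. Then there are an index $e$ and a real $t$ such that $x+ta_e\in P$ and*
$$h(ta_e)\ge \frac1C\Big(\max_Ph-h(x)\Big).$$

The point $x$ need not lie on an edge parallel to $a_e$. The constant does not depend on the number of facets or on the numerical data.

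**Proof.** Take $x=0$. The linear functions bounded above on $P$ form a full-dimensional cone, and both the best step and $\max_Ph$ are continuous on it. So we may assume that $h(a_e)\ne0$, and then that $h(a_e)=1$, for all $e$. After dilating $P$, it suffices to prove that $H=\max_Ph\le C$ when no $a_e$ belongs to $P$. Suppose that $H>C$.

The slices $P_t=P\cap\{h=t\}$ are compact. Separating $a_e$ from $P_1$ inside $\{h=1\}$ gives a linear function $s_e$ with $s_e(a_e)<0$ and $s_e>0$ on $P_1$. Since $0\in P$, the sets $P_t/t$ decrease with $t$. Hence $s_e>0$ on $P_t$ for $1\le t\le H$. For positive weights $w$, put
$$\sigma=\sum_jw_js_j,\qquad m(w,t)=\min_{P_t}\sigma/t.$$
This quantity is positive and non-decreasing in $t$. Set $M=37N^2\,3^{N^2}$.

*Claim.* Suppose that $m(w,t)=1$ and that $t$ exceeds a suitable power $M^{O(N^3)}$. Then there are weights $w'$, a height $t'\in[tM^{-O(N^3)},t]$ and indices $e,f$ such that $m(w',t')=1$ and
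$$w'\ge w/3,\qquad w'_e\ge Mw_e/3,\qquad \frac1{6N^2}\le w'_e\,s_e(a_f)\le6. \tag{2}$$

The claim implies the theorem with $C=M^{O(N^5)}$. Indeed, start at $t=H$ and apply it $N^2+1$ times. Some pair $(e,f)$ occurs twice. From the end of the first of these two steps to the end of the second, $w_e$ grows by a factor of at least $M3^{-N^2}=37N^2$. But the last condition in (2) allows a factor of at most $36N^2$.

We prove the claim. The minimizers of $\sigma$ on the slices, with ties broken by a generic linear function, trace an edge path of $P$. The slopes of the perturbed objective strictly increase along this path, so it has at most $N$ edges.

For each $j$, let $P^j\subset\mathbb R^3$ be the image of $P$ under $(h,\sigma,s_j)$. It is pointed, and its edges are parallel to images of the $a_f$. Its normal fan is therefore refined by an arrangement of $N$ planes through the origin, and it has $O(N^2)$ vertices. Hence we can choose an interval $[t_0,t_1]\subset[tM^{-O(N^3)},t]$, with $t_1=Mt_0$, that contains the height of no vertex of the path or of any $P^j$.

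Over this interval the path runs along one edge, of direction $a_e$, from $X\in P_{t_0}$ to $Y\in P_{t_1}$. Put $m=m(w,t_1)\le1$. Since $s_e(a_e)<0$,
$$s_e(Y)\le s_e(X)\le\sigma(X)/w_e\le mt_0/w_e.$$
Thus the concave function $\mu(\lambda)=\min_{P_{t_1}}(\sigma+\lambda s_e)/t_1$ of $\lambda\ge0$ satisfies
$$\mu(0)=m,\qquad \mu(\lambda)\le m\Big(1+\frac{\lambda}{Mw_e}\Big).$$
It increases to infinity. At a breakpoint $\lambda$, two edges of a two-dimensional face of $P^e$ give an equation $(\sigma+\lambda s_e)(a_f-a_{f'})=0$, where $a_f$ and $a_{f'}$ have distinct images. This equation determines $\lambda$. So $\mu$ has at most $N^2$ linear pieces.

Restrict $\mu$ to the interval where $2m\le\mu\le3m$. One of its pieces there rises by at least $m/N^2$. Let $\lambda$ be the right end of that piece, and let $Y'$ be the corresponding vertex of the slice of $P^e$ at height $t_1$. Then
$$\lambda\ge Mw_e,\qquad mt_1/N^2\le\lambda s_e(Y')\le3mt_1.$$

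The point $Y'$ lies in the relative interior of an edge of $P^e$, parallel to the image of some $a_f$. This edge descends to a point $X'$ of height $t_0$. For some multiplier $\nu$, the function $\sigma+\lambda s_e-\nu h$ attains its minimum over $P^e$ at $Y'$, and hence on the whole edge. So $X'$ minimizes $\sigma+\lambda s_e$ on its slice, and
$$0\le\lambda s_e(X')\le t_0\mu(\lambda)\le3mt_0.$$
Subtracting, and using $M\ge6N^2$, we get
$$\frac1{2N^2}\le\frac{\lambda s_e(a_f)}m\le6.$$
Now add $\lambda$ to $w_e$, divide all weights by $\mu(\lambda)$, and take $t'=t_1$. Since $\mu(\lambda)\le3$ and $\lambda/(3m)\le w'_e\le\lambda/m$, we obtain (2). ∎

**Corollary 1.** *Let $g\ge0$ have $N$ walls. Take each wall with both orientations, and put $c_e=\max\{c\ge0:\ c\ell_e\le g\}$. Then*
$$\max_e c_e\ell_e^+\ \le\ g\ \le\ C(N+1)\max_ec_e\ell_e^+ ,\tag{3}$$
*provided that $\min g=0$.*

**Proof.** The affine functions $A\le g$ form a pointed polyhedron containing $0$. Its vertices are the pieces of $g$, its bounded edges are parallel to the $\ell_e$, and its unbounded edges are parallel to the constant function. Apply Theorem 1 with $x=0$ and $h(A)=A(p)$. A step along the constant function gains nothing, because $\min g=0$. ∎

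## 4. Systems with two variables per inequality

The following lemma is a version of the structural result of [4]. The exchange of subwalks between bottleneck arcs comes from that paper, and the description of implied bounds by paths and cycles goes back to [17]. We prove the form that we need.

**Lemma 1.** *Let $R_\delta=\{p\in\mathbb R^n:\ a_j\cdot p\le\alpha_j+\beta_j\delta,\ j=1,\dots,m\}$ be bounded, where $\alpha_j,\beta_j\ge0$. Suppose that $a$ and all the $a_j$ have at most two non-zero coordinates. Then, for $\delta>0$, the function $\rho(\delta)=\max_{R_\delta}a\cdot p$ is within a factor $O(n)$ of a non-negative concave function with $\mathrm{poly}(n,m)$ linear pieces.*

**Proof.** Form a directed graph whose nodes are the functions $\pm p_i$ and $0$. An inequality in two variables can be written in two ways as $u\le\gamma v+\alpha+\beta\delta$, with $\gamma>0$. Each way gives an arc $u\to v$ of gain $\gamma$. An inequality in one variable gives an arc $u\to0$ of gain $1$.

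A walk $W$ from $u$ to $v$ implies $u\le\Gamma_Wv+b_W$. Here $\Gamma_W$ is the product of the gains. The cost $b_W$ is the sum of the terms $\alpha+\beta\delta$, each multiplied by the gain accumulated before its arc.

After scaling, write $a\cdot p=u-\lambda v$ with $\lambda>0$, allowing $v=0$. Let $\rho_1$ and $\rho_2$ be the maxima over $R_\delta$ of $u-\lambda v^+$ and of $-\lambda v-(-u)^+$. Both are non-negative, since $0\in R_\delta$. Splitting $u$ and $v$ into positive and negative parts gives
$$\max(\rho_1,\rho_2)\le\rho\le\rho_1+\rho_2.$$
By symmetry it suffices to treat $\rho_1$. We have
$$\rho_1(\delta)=\max_{t\ge0}\,(\psi(t,\delta)-\lambda t),\qquad\psi(t,\delta)=\max\{u:\ p\in R_\delta,\ v\le t\}.$$

Consider a basic optimal dual solution for $\psi$. Its rows are linearly independent, and every variable other than that of $u$ cancels. So these rows form a path from $u$, possibly empty, followed by a one-variable row or by a cycle. Consequently $\psi$ is the minimum of the following expressions, over walks with at most $n$ arcs:

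- $b_W$, where $W$ goes from $u$ to $0$;
- $\Gamma_Wt+b_W$, where $W$ goes from $u$ to $v$;
- $b_W+\Gamma_Wb_Z/(1-\Gamma_Z)$, where $W$ goes from $u$ to a node $k$, and $Z$ from $k$ to $k$ with $\Gamma_Z<1$;
- $b_W+\Gamma_Wb_Z/(1+\Gamma_Z)$, where $W$ goes from $u$ to $k$, and $Z$ from $k$ to $-k$.

In the last case the reverse of $Z$ also goes from $k$ to $-k$, and has cost $b_Z/\Gamma_Z$. So we may drop the denominator $1+\Gamma_Z$, losing a factor $2$. All the expressions are then non-decreasing in gains and costs.

Next replace $b_W$ by $\alpha_W+\beta_W\delta$, where $\alpha_W$ and $\beta_W$ are the largest individual $\alpha$-term and $\beta$-term in $b_W$. This changes costs by a factor of at most $n$. It changes $\rho_1$ by at most the same factor, as one sees by rescaling $t$.

For given end nodes, call a walk with at most $n$ arcs *minimal* if its triple $(\Gamma_W,\alpha_W,\beta_W)$ is coordinatewise minimal among such walks. Only minimal walks now matter. We show that they have $O(n^3m^2)$ distinct triples.

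The *type* of a walk consists of its length and the names and positions of two arcs $f,h$ that attain $\alpha_W$ and $\beta_W$. Fix a type. By symmetry, assume that $f$ does not come after $h$. These arcs cut a walk into three parts, the middle one being empty if the two positions coincide. Among the minimal walks of this type, let $W$ have the least gain in its first part, and let $W'$ be any other. Form $W''$ by keeping the first part of $W$ and choosing each of the other two parts from $W$ or $W'$, whichever has the smaller gain there.

Up to and including $f$, the terms of $W''$ are those of $W$. Each later $\alpha$-term is at most that of $f$. Indeed, this holds in the walk from which the term was taken, and the intervening gain has not increased. Likewise, each later $\beta$-term is at most that of $h$, which is at most $\beta_W$. So the triple of $W''$ is at most that of $W$, and minimality gives $\Gamma_{W''}=\Gamma_W$. Thus all three parts of $W$ have gain at most that of the corresponding parts of $W'$. Hence the triple of $W$ is at most that of $W'$, and the two are equal.

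The modified $\psi$ is therefore a minimum of polynomially many affine functions of $(t,\delta)$. The modified $\rho_1$ is the upper boundary of a planar projection of a polyhedron in $\mathbb R^3$ with polynomially many facets. The lemma follows. ∎

## 5. Shapes of level sets

Put $Q=2^{(n+N)^7}$. We write $x\lesssim y$ for $x\le Q^{O(1)}y$, with an absolute constant in the exponent. We write $x\approx y$ if $x\lesssim y\lesssim x$.

In this section $g$ has at most $N$ walls, all binary, and its level sets are bounded. We place the origin at a vertex of the set of minimizers and take $g(0)=0$. For $\delta>0$, let
$$L_\delta=\{g\le\delta\},\qquad m_e(\delta)=|\ell_e(0)|+\max_{L_\delta}|\ell_e-\ell_e(0)|.$$
Then $m_e(\delta)\approx\max_{L_\delta}|\ell_e|$. Let $\|\cdot\|_\delta$ be the norm with unit ball $L_\delta-L_\delta$.

A *rounding* of a convex body is a pair of concentric homothetic ellipsoids, one inside the body and one containing it, with ratio $R=O(n^2)$. A point is *deep* if it lies in the inner ellipsoid shrunk by one half. A non-negative concave function $\psi$ on the body satisfies
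$$\psi(w)\gtrsim\max\psi\quad\text{for every deep point }w. \tag{4}$$

Identify the inner ellipsoid with the unit ball. The *test points* are the points $(t,t^2,\dots,t^n)/(4n)$ with $t=j/(nN+1)$, $1\le j\le nN+1$.

**Lemma 2.** *For any rounding of $L_\delta$, some test point $q$ satisfies $|\ell_e(q)|\gtrsim m_e(\delta)$ for all $e$. Moreover,*
$$\|r\|_\delta\approx\max_e|\nabla\ell_e\cdot r|/m_e(\delta).$$

**Proof.** On the curve above, $\ell_e$ is a polynomial in $t$ of degree at most $n$. By Lagrange interpolation, its largest absolute value at any $n+1$ test points is $\gtrsim m_e(\delta)$. So each wall excludes at most $n$ test points.

Let $Z=\{r:\ |\nabla\ell_e\cdot r|\le m_e(\delta)\text{ for all }e\}$. Clearly $L_\delta-L_\delta\subset2Z$. Conversely, take a point $q$ as above for $L_{\delta/2}$, and note that $m_e(\delta/2)\ge m_e(\delta)/2$. For some $\theta\gtrsim1$, the set $q+\theta Z$ meets no wall. On this symmetric set $g$ is affine and non-negative, so it is at most $2g(q)\le\delta$. ∎

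**Proposition 1.** *There is a set $X$ of $\mathrm{poly}(n,N)$ positive numbers with the following property. Take an interval $(\tau,\delta_0)$ disjoint from $X$, with $\tau\ge0$. Rescale the values of $g$ so that $\delta_0=1$, and rescale the $\ell_e$ so that $m_e(1)=1$. Let $|\cdot|$ be the Euclidean norm defined by a rounding of $L_1$. Then there is a subspace $B$ such that*
$$\|r\|_\delta\approx|r|+\operatorname{dist}(r,B)/\delta\qquad(\tau<\delta\le1), \tag{5}$$
*and every wall is of one of two kinds:*

- *steady: $m_e(\delta)\approx1$ on $(\tau,1]$, and for each orientation either $c_e\lesssim\tau$ or $c_e\gtrsim1$;*
- *shrinking: $m_e(\delta)\approx\delta$ on $(\tau,1]$, and $|\ell_e(p)|\lesssim\tau(1+|p|)$ for $p\in B$.*

*If the pieces of $g$ are rational, of encoding length at most $b$, then all elements of $X$ are at least $2^{-\mathrm{poly}(n,N,b)}$.*

**Proof.** Let $R_\delta=\{p:\ c_e\ell_e(p)\le\delta\text{ for all }e\}$. Since $c_e\ell_e(0)\le0$, this is a system as in Lemma 1. By (3),
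$$R_\delta/C(N+1)\subset L_\delta\subset R_\delta.$$
So each $m_e$ is $\approx$ a function with polynomially many pieces $\alpha+\beta\delta$, where $\alpha,\beta\ge0$. Put the breakpoints and the finite positive ratios $\alpha/\beta$ into $X$. On each resulting interval there are constants $\mu_e$ such that either $m_e(\delta)\approx\mu_e$ or $m_e(\delta)\approx\mu_e\delta$. This defines steady and shrinking walls. For the steady ones, add the positive numbers $c_e\mu_e$ to $X$.

Let $\nu_0(r)^2$ and $\nu_1(r)^2$ be the sums of $(\nabla\ell_e\cdot r/\mu_e)^2$ over the steady and the shrinking walls, respectively. By Lemma 2,
$$\|r\|_\delta\approx\nu_0(r)+\nu_1(r)/\delta.$$
Diagonalize the two quadratic forms simultaneously. Add to $X$ the finite positive values of $\nu_1/\nu_0$ on the basis vectors.

Given $(\tau,\delta_0)$, let $B$ be spanned by the basis vectors with $\nu_1\le\tau\nu_0$. The others satisfy $\nu_1\ge\delta_0\nu_0$ and span a complement $S$. Therefore $\|r_B+r_S\|_\delta\approx\nu_0(r_B)+\nu_1(r_S)/\delta$ on the interval, which gives (5). For a shrinking wall, after rescaling, we have $|\nabla\ell_e\cdot r|\lesssim\tau|r|$ on $B$ and $|\ell_e(0)|\le\inf_{\delta>\tau}m_e(\delta)\lesssim\tau$.

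Finally, suppose that the pieces are rational. The chosen minimizer and the $c_e$ are determined by basic solutions of linear programs of rank $O(n)$, so they have polynomial size. The same then holds for the pieces constructed in Lemma 1 and for the $\mu_e$. The squares of the ratios $\nu_1/\nu_0$ are generalized eigenvalues of rational matrices of polynomial size. This gives the last assertion. ∎

## 6. Minimization

An *oracle* for $g$ returns a cut at any given rational point. We assume that the numerators and denominators in its answers are at most a given integer $\Lambda\ge2$ in absolute value. The arithmetic operations are addition, subtraction, multiplication, division and comparison.

**Theorem 2.** *Let $g:\mathbb R^n\to\mathbb R$ be a polyhedral convex function with at most $N$ walls, all binary. Given $n,N,\Lambda$ and an oracle, a deterministic algorithm either reports that $g$ is unbounded below, or finds a minimizer together with a convex combination of the cuts received that equals the constant $\min g$. It uses $\mathrm{poly}(n,N)$ oracle calls and arithmetic operations, on numbers of size $\mathrm{poly}(n,N,\log\Lambda)$.*

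Put $K=Q^c$ and $\varepsilon=K^{-3}$, where $c$ is a large absolute constant. The constants hidden in $\lesssim$ will not depend on $c$. Thus a quantity $\lesssim1/K$ is negligible beside a quantity $\gtrsim1$.

We use two results on the ellipsoid method [11, Corollary 4.2.7 and Theorem 4.6.1]. Suppose that a convex body in $\mathbb R^n$ has a weak separation oracle, lies in a known ball of radius $2^b$ about the origin, and contains some ball of radius $2^{-b}$. Then a rounding, and the minimum of a coordinate to within $2^{-b}$, can be found in time $\mathrm{poly}(n,b)$.

We apply these results only in coordinates where $b=\mathrm{poly}(n,N)$. To answer a separation query, we express a cut in those coordinates, divide its gradient by its largest absolute entry, and round by binary search to the required polynomial number of bits. Each application thus costs $\mathrm{poly}(n,N)$ operations.

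**Definition 3.** A *state* is a level $v_0>\min g$ together with a parallelepiped containing $\{g\le v_0\}$, such that this level set fills at least a fraction $K^{-4n}$ of its volume. The *gap* of the state is $v_0-\min g$.

*The first state.* By Cramer's rule there is a number $U=(n\Lambda)^{O(n^2)}$ such that $|\partial_ig|\le U$ and such that $g$, if bounded below, has a minimizer in $(-U,U)^n$. Add to $g$ the penalty $3U\sum_i(|p_i|-U)^+$, and add $2n$ to $N$. The level set of the new function at $g(0)+2nU^2$ lies between $[-U,U]^n$ and $[-3nU,3nU]^n$. This gives a state.

We form cuts of the new function by adding a piece of the penalty to a cut of $g$. Each cut used with positive weight in the final convex combination is exact at every minimizer. Hence, if $g$ is bounded below, these cuts involve only the zero piece of the penalty. Conversely, if they involve only that piece, they solve the original problem. So from now on $g$ denotes the penalized function.

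The algorithm proceeds in phases. A phase starts from a state of level $v_0$ and unknown gap $\delta_0$.

**Step 1.** Round $\{g\le v_0\}$, and choose coordinates in which the outer ellipsoid is the unit ball. Lengths, volumes and gradients refer to these coordinates throughout the phase. If $z$ is the centre, then $\hat\delta=v_0-g(z)$ lies between $\delta_0/(R+1)$ and $\delta_0$.

**Step 2.** Estimate $\min g$ to within $\varepsilon\hat\delta$ by minimizing $t$ over the body $\{(p,t):g(p)\le v_0+\hat\delta t,\ t\le0\}$. This yields a level $v$ with gap $\delta\in[\varepsilon\hat\delta,3\varepsilon\hat\delta]$. By convexity, $L=\{g\le v\}$ contains a ball of radius $\gtrsim\varepsilon$. Round $L$, which gives a new state. Choose a simplex $\Sigma$ of deep points of $L$ with $\operatorname{vol}\Sigma\ge(2n)^{-O(n)}\operatorname{vol}L$.

**Step 3.** For each test point $q$ of $L$, let $D=q+[-1/K,1/K]^n$. Round $L\cap D$, calling the oracle only at points of $D$. Let $A_0$ be the cut at $q$, and let $A_1,A_2,\dots$ be the other cuts received. Put
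$$\sigma_j=v-A_j(q)\ge\sigma_0>0.$$

**Step 4.** For each $q$ and each $k=0,\dots,n$, try the following long step. Select $k$ of the functions $(A_j-A_0)/\sigma_j$, each time taking one whose gradient is farthest from the span of the gradients already selected. Abandon the trial if the selected gradients are dependent.

Let $\Phi$ be the flat on which the selected functions vanish. Let $T_0$ be the orthogonal projection onto $\Phi$, and put $T_sp=sp+(1-s)T_0p$. Let $Y\subset\Phi$ be a rectangular box of diameter $O(n)$ containing the projection of the unit ball. Set
$$\hat g=A_0(T_0q),\qquad\eta=\max_j\max_{y\in Y}|A_j(y)-\hat g|/\sigma_j.$$
Check three conditions:

(a) $\operatorname{vol}\Sigma\ge\varepsilon^kK^{-n}$.

(b) The convex hull of the projections of the vectors $\varepsilon\nabla A_j/\sigma_j$ onto $\Phi^\perp$ contains the ball of radius $1/K$ about $0$ in that space.

(c) For some $s\in[\eta,1]$, we have $g(T_sw)\le\hat g+Ks\sigma_0$ at all vertices $w$ of $\Sigma$.

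If they are verified, take the least $s$ in (c). If $s=0$, stop. Otherwise record the level $v'=\hat g+2Ks\sigma_0$. The next phase starts at the lowest of $v$ and the recorded levels.

Condition (b) need only be recognized when it holds with radius $O(n^2)/K$, for a suitable constant. The vectors in it have length $\lesssim1$, since $A_j\le v$ on a ball of radius $\gtrsim\varepsilon$ about $q$. So linear programs with data rounded to $O(\log K)$ bits find $k+1$ convex combinations of them whose simplex contains the required ball. Barycentric coordinates then express $0$ exactly.

The least $s$ in (c) is found by Newton's method, starting at $\eta$. Whenever a vertex violates the inequality, we increase $s$ until the cut just obtained satisfies it. Since $g$ has at most $N$ breakpoints on a line, this takes $O(N)$ calls per vertex. A phase therefore takes $\mathrm{poly}(n,N)$ operations.

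**Lemma 3.** *Suppose that (a)–(c) hold. If $s=0$, the trial yields the output required in Theorem 2. If $s>0$ and $v'\le v$, it yields a state of level $v'$.*

**Proof.** If $s=0$, then $\eta=0$, so every $A_j$ equals $\hat g$ on $\Phi$. By (b), a convex combination of the $A_j$ has zero gradient, and so equals $\hat g$ everywhere. By (c), $T_0w$ is a minimizer for every vertex $w$ of $\Sigma$.

Let $s>0$. A point $p$ with $g(p)\le v'$ lies in the unit ball, so $p=y+u$ with $y\in Y$ and $u\perp\Phi$. By (b), for some $j$,
$$g(p)\ge A_j(p)\ge\hat g+\sigma_j\Big(\frac{|u|}{K\varepsilon}-\eta\Big).$$
Since $\sigma_j\ge\sigma_0$ and $\eta\le s$, it follows that $|u|\le3K^2\varepsilon s$. On the other hand, $g<v'$ on $T_s\Sigma$, whose volume is at least $(\varepsilon s)^kK^{-n}$. The product of $Y$ with a box in $\Phi^\perp$ is the required parallelepiped. ∎

**Lemma 4.** *Let $\tau$ be the largest element of $X\cup\{0\}$ that is less than $\delta_0$. If $\tau=0$, the algorithm stops in this phase. If $0<\tau\le K^{-5}\delta_0$, then it stops or the next gap is at most $K^2\tau$.*

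**Proof.** Normalize as in Proposition 1. Then $v=\delta\approx K^{-3}$ and $\tau\le K^{-5}$. All walls satisfy $|\ell_e(0)|\le1$ and $|\nabla\ell_e|\lesssim1$. By (5), the points of $L$ have norm $\lesssim1$ and distance $\lesssim\delta$ from $B$.

Consider the trial in which $k=\operatorname{codim}B$ and $q$ is given by Lemma 2. By (4), $\sigma_0\approx\delta$. Call a flat of codimension $k$ *close to $B$* if each point $p$ of either flat has distance $\lesssim\tau(1+|p|)$ from the other.

*(i) For any flat close to $B$, there is $s_0\approx\tau/\delta$ such that the associated maps $T_s$ satisfy*
$$g(T_sw)\lesssim s\delta\qquad(w\text{ deep},\ s_0\le s\le1). \tag{6}$$

By (3), it suffices to bound $c_e\ell_e(T_sw)$ when $c_e>0$. The function $\delta/c_e-\ell_e$ is non-negative on $L$.

If $e$ is shrinking, $\ell_e$ varies by $\gtrsim\delta$ on $L$. So (4) gives $\delta/c_e-\ell_e(w)\gtrsim\delta$. Also $|\ell_e(T_0w)|\lesssim\tau$. Hence, for a suitable $s_0\approx\tau/\delta$ and all $s\ge s_0$,
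$$\ell_e(T_sw)=s\ell_e(w)+(1-s)\ell_e(T_0w)\le s\delta/c_e.$$

If $e$ is steady and $c_e\lesssim\tau$, then $c_e\ell_e(T_sw)\lesssim\tau\lesssim s\delta$.

If $e$ is steady and $c_e\gtrsim1$, then $\ell_e\lesssim\delta$ on $L$, whereas $\max_L|\ell_e|\gtrsim1$. So (4) gives $-\ell_e(w)\gtrsim1$. As $|T_sw-w|\lesssim\delta$, we have $\ell_e(T_sw)<0$. This proves (6).

*(ii) The cuts almost vanish on $B$:*
$$|\nabla A_j|\lesssim\sigma_j/\delta,\qquad |A_j(p)|\lesssim\tau(1+|p|)\,\sigma_j/\delta\quad(p\in B). \tag{7}$$

The first estimate was noted after Step 4. For the second, let $T_s$ refer for the moment to $B$ itself. There is a $\|\cdot\|_\delta$-ball about $q$, of radius $\gtrsim1$, consisting of deep points $w$ at which every $\ell_e$ has the same sign as at $q$ and has size $\gtrsim m_e(\delta)$. Passing from $w$ to $T_sw$ changes a steady $\ell_e$ by $\lesssim\delta$. It multiplies a shrinking $\ell_e$ by $s$, up to an error $\lesssim\tau$.

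After enlarging $s_0$ by a factor $Q^{O(1)}$, no wall is therefore crossed for $s_0<s\le1$. Thus $0\le A_0(T_sw)=g(T_sw)\lesssim s\delta$ in this range. Extrapolating to $s=0$ gives $|A_0(T_0w)|\lesssim\tau$. The points $T_0w$ fill a ball of radius $\gtrsim1$ in $B$, which proves (7) for $j=0$.

No steady wall meets $D$. So (1) gives $A_j-A_0=\sum J_e\ell_e$ with shrinking walls only. Evaluating at $q$ gives $\delta\sum J_e\lesssim\sigma_j$. Now (7) follows from Proposition 1.

*(iii) For every unit vector $d$ with $\operatorname{dist}(d,B)\ge1/2$, some $j$ satisfies*
$$\nabla A_j\cdot d\gtrsim\sigma_j/\delta. \tag{8}$$

All the answers given while rounding $L\cap D$ are also valid for the polytope $\tilde L=D\cap\bigcap_j\{A_j\le v\}$. So the outer ellipsoid found contains $\tilde L$, and the points of $\tilde L$ have distance $\lesssim\delta$ from $B$. For some $t\approx\delta$, the point $q+td$ therefore lies in $D$ but not in $\tilde L$. A violated inequality gives (8).

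*(iv) The trial succeeds.* Put $\varphi_j=\delta(A_j-A_0)/\sigma_j$. While fewer than $k$ functions have been selected, there is a unit vector $d$ orthogonal to $B$ and to their gradients. Choose its sign so that $\nabla A_0\cdot d\le0$. By (8), some $\nabla\varphi_j\cdot d\gtrsim1$. Thus all $k$ successive distances in Step 4, measured for the $\varphi_j$, are $\gtrsim1$.

In the Gram–Schmidt basis, the matrix of the selected gradients is the product of a unit triangular matrix, with entries of size at most $1$, and the diagonal matrix of these distances. Its inverse therefore has norm $\lesssim1$. By (7), $|\varphi_j(p)|\lesssim\tau(1+|p|)$ on $B$, so $\operatorname{dist}(p,\Phi)\lesssim\tau(1+|p|)$ there. The two flats have the same dimension and $\tau$ is negligible. Hence $\Phi$ is close to $B$.

Now (7) gives $|\hat g|\lesssim\tau$ and $\eta\lesssim\tau/\delta$. By (5), $\operatorname{vol}L\ge Q^{-O(n)}\delta^k$, which gives (a). Estimate (8) gives (b), with the margin needed to recognize it. Estimate (6) gives (c), with $s\lesssim\tau/\delta$. So $s=0$ if $\tau=0$, and otherwise $v'\lesssim K\tau$. ∎

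**Proof of Theorem 2.** Every phase multiplies the gap by at most $3\varepsilon\le K^{-2}$. By Lemma 4, at most four phases are needed to bring the gap down to the next element of $X$. The algorithm therefore stops after at most $4|X|+1$ phases. Let $T=\mathrm{poly}(n,N)$ bound its total number of operations.

It remains to control the size of the numbers. We compare $\log_2\Lambda$ with $2^T$ by repeatedly squaring $2$, stopping after $T$ squarings or once $\Lambda$ is exceeded. If $\log_2\Lambda\ge2^T$, nothing more is needed. Indeed, any $T$ operations produce numbers of size at most $2^{O(T)}\log\Lambda=(\log\Lambda)^{O(1)}$.

Suppose that $\log_2\Lambda<2^T$. A positive number of size $\mathrm{poly}(n,N,\log\Lambda)$ can now be rounded to a power of $2$ in $\mathrm{poly}(n,N)$ operations, by binary search on the exponent. A single phase consists of linear algebra and computations of polynomial precision, so it increases sizes only polynomially. To keep these increases from accumulating, we re-encode each new state as follows.

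Let its level be $v$. Round its level set as in Step 1, with centre $z$. Let $A_0$ be the cut at $z$. For $i=1,\dots,n$, choose a vector $d_i$ of length between $1$ and $2$, orthogonal to $\nabla\varphi_1,\dots,\nabla\varphi_{i-1}$, with $\nabla A_0\cdot d_i\le0$. Let $A_i$ be the cut at $z+2d_i$, and put $\varphi_i=A_i-A_0$. Write $\sigma_i=v-A_i(z)$ for $0\le i\le n$. Since $A_i(z+2d_i)>v$, while $A_i\le v$ on the inner ball,
$$\nabla\varphi_i\cdot d_i\ge\sigma_i/2,\qquad|\nabla\varphi_i|\le2R\sigma_i,\qquad|\varphi_i(z)|\le\sigma_i.$$

Round $3R\sigma_i$ up to a power $\theta_i$ of $2$. The parallelepiped $\{|\varphi_i|\le\theta_i,\ 1\le i\le n\}$ contains the level set and has volume at most $(48R)^n$. Its diameter is therefore $(2R)^{O(n)}$. So its centre $z'$ satisfies $|v-A_0(z')|\le(2R)^{O(n)}\sigma_0$. Choose a power $\theta_0\in[\sigma_0/4,\sigma_0/2]$ of $2$, and lower $v$ to the nearest number in $A_0(z')+\theta_0\mathbb Z$. This takes polynomially many comparisons and at most halves the gap. We again have a state.

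This state is described by $n+1$ oracle answers, one integer with polynomially many bits, and the numbers $\theta_i$. These numbers are at most $2^{\mathrm{poly}(n,N,\log\Lambda)}$, and they are $\gtrsim$ the gap. Every phase but the last starts with a gap exceeding the least element of $X$. By Proposition 1, all those states have uniformly polynomial size. The last state is obtained from one of them in a single phase. ∎

**Remark.** The assumption that the walls are binary was used only through Lemma 1. Neither the walls nor the numbers $c_e$ are ever computed.

## 7. Economies with GS-functions

Consider $m$ consumers with polyhedral concave utilities $F_1,\dots,F_m$, and a supply $\omega\in\mathbb R^n$ of divisible goods. A *competitive equilibrium* is a price vector together with demanded bundles whose sum is $\omega$. A *demand oracle* returns one demanded bundle and its utility. As before, a given integer $\Lambda$ bounds the numerators and denominators of the answers and of the explicit data, and a bound $N$ on the number of walls is given.

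**Theorem 3.** *Let $F_1,\dots,F_m$ be polyhedral concave GS-functions with non-empty bounded domains, given by demand oracles and having at most $N$ walls in total. Then one can find a competitive equilibrium, or establish that $\omega\notin\sum_a\operatorname{dom}F_a$, using $\mathrm{poly}(n,m,N)$ demand queries and arithmetic operations on numbers of size $\mathrm{poly}(n,m,N,\log\Lambda)$.*

**Proof.** Let $V_a$ be the indirect utilities, and put $g(p)=p\cdot\omega+\sum_aV_a(p)$. This function has at most $N$ walls, all binary. It is bounded below exactly when $\omega\in\sum_a\operatorname{dom}F_a$. Bundles $x_a$ demanded at a given price yield the cut
$$p\mapsto\sum_aF_a(x_a)+p\cdot\Big(\omega-\sum_ax_a\Big).$$
Apply Theorem 2, with $\Lambda$ replaced by $\Lambda^{O(m)}$. It gives a minimizer $p^*$ and convex weights $\lambda_j$ on such cuts. Put $\bar x_a=\sum_j\lambda_jx_a^j$. The combined cut is constant, so $\sum_a\bar x_a=\omega$. By concavity, $\sum_aF_a(\bar x_a)\ge g(p^*)$. Hence each of the inequalities $F_a(\bar x_a)-p^*\cdot\bar x_a\le V_a(p^*)$ is an equality. ∎

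For explicitly given bids the number of walls is automatically polynomial.

**Corollary 2.** *Suppose that each bidder submits a list of rational bids as in Example 3, with a convex sum. Then equilibrium prices and a divisible equilibrium allocation of any feasible supply can be found in strongly polynomial time.*

**Proof.** Break ties in all bids by the same lexicographic perturbation of the price. The weighted sum of a bidder's selected affine functions is a piece of his indirect utility, so it provides a demand oracle. A suitable $\Lambda$ is obtained from products of the input numerators and denominators. ∎

The next statement covers quasi-polymatroids and, more generally, the polybasic polytopes of [10].

**Corollary 3.** *Let $P_1,P_2\subset\mathbb R^n$ be non-empty polytopes with at most $N$ edge directions in total, each having at most two non-zero coordinates. Suppose that they are given by linear optimization oracles, with answers bounded by $\Lambda$ as above. Then one can maximize a rational linear function $c\cdot x$ over $P_1\cap P_2$, or find that this set is empty, in time strongly polynomial in $n$ and $N$.*

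**Proof.** Apply Theorem 2 to $g(p)=\max_{P_1}(c-p)\cdot x+\max_{P_2}p\cdot y$. Its walls are orthogonal to the edge directions, and it is unbounded below exactly when the polytopes are disjoint. Otherwise the convex combination of cuts gives a common point $\bar x$ with $c\cdot\bar x=\min g$. This point is optimal by weak duality. ∎

Finally, we return to indivisible goods. The concavification of a discrete GS-function is a concave GS-function with the same indirect utility [7, Proposition 4]. A discrete economy of this kind need not have an equilibrium. The prices given by Theorem 3 are its pseudo-equilibrium prices in the sense of [13].

**Corollary 4.** *Consider discrete GS-functions with finite domains, given by demand oracles, whose concavifications have at most $N$ walls in total. If the discrete economy has a competitive equilibrium, then equilibrium prices can be found within the bounds of Theorem 3.*

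**Proof.** An integer equilibrium allocation has total utility $\min g$. The last step in the proof of Theorem 3 shows that it is demanded at every minimizer of $g$. ∎

This corollary gives the prices only, and not the integer allocation.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L.A. Végh, Interior point methods are not worse than simplex, Proc. FOCS 2022.

[2] E. Baldwin, P.W. Goldberg, P. Klemperer, E. Lock, Solving strong-substitutes product-mix auctions, arXiv:1909.07313.

[3] E. Baldwin, P. Klemperer, E. Lock, Implementing Walrasian equilibrium: the languages of product-mix auctions, Nuffield College Economics Discussion Paper 2024-W06.

[4] D. Dadush, Z.K. Koh, B. Natura, N. Olver, L.A. Végh, A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column, Proc. STOC 2024, 1561–1572.

[5] D. Dadush, Z.K. Koh, B. Natura, N. Olver, L.A. Végh, Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time, arXiv:2610.26073.

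[6] D. Dadush, L.A. Végh, G. Zambelli, On finding exact solutions of linear programs in the oracle model, Proc. SODA 2022.

[7] V. Danilov, G. Koshevoy, C. Lang, Gross substitution, discrete convexity, and submodularity, Discrete Appl. Math. 131 (2003) 283–298.

[8] N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh, On the approximation of submodular functions, arXiv:1304.4948.

[9] A. Eguchi, S. Fujishige, T. Takabatake, A polynomial-time algorithm for the generalized independent-flow problem, J. Oper. Res. Soc. Japan 47 (2004).

[10] S. Fujishige, K. Makino, T. Takabatake, K. Kashiwabara, Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2, Discrete Math. 280 (2004) 13–27.

[11] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[12] A.S. Kelso, V.P. Crawford, Job matching, coalition formation, and gross substitutes, Econometrica 50 (1982) 1483–1504.

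[13] P. Milgrom, B. Strulovici, Substitute goods, auctions, and equilibrium, J. Econom. Theory 144 (2009) 212–247.

[14] K. Murota, Valuated matroid intersection II: algorithms, SIAM J. Discrete Math. 9 (1996) 562–576.

[15] R. Paes Leme, S.C. Wong, Computing Walrasian equilibria: fast algorithms and structural properties, arXiv:1511.04032.

[16] T. Rothvoss, Some 0/1 polytopes need exponential size extended formulations, Math. Program. 142 (2013) 255–268.

[17] R. Shostak, Deciding linear inequalities by computing loop residues, J. ACM 28 (1981) 769–779.

[18] S.A. Vavasis, Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Program. 74 (1996) 79–120.

[19] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390.
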